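\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\be}{\bm{\beta}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ep}{\bm{\epsilon}}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf SIGN CONSISTENCY OF THE LASSO WITH NOISY COVARIATES:}
\vspace{2pt}
\centerline{\large\bf A SHORT PROOF}
\vspace{.5cm}

\begin{quotation}
\small\noindent{\it Abstract:}
S{\o}rensen, Frigessi and Thoresen gave conditions under which the corrected lasso and the naive lasso recover the signs of regression coefficients from covariates observed with additive error. We give one short argument for both estimators. It uses an identity for the objective function and a chi-square tail bound for the loss at a fixed point. It requires no optimality theory, no central limit theorem and no perturbation bounds for inverse matrices. We obtain the large sample theorem for every interior local optimum, with the sharper error probability $C\exp(-kn\lambda^2)$. The finite sample bound for the corrected lasso holds for an explicit critical point, and for every interior local optimum under a curvature condition. An example shows that, without any such condition, it can fail even for the global optimum.
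\end{quotation}

\section{Introduction}

The lasso (Tibshirani (1996)) recovers the signs of a sparse coefficient vector when the design satisfies an irrepresentable condition (Zhao and Yu (2006)). Noise in the covariates biases its loss function. Loh and Wainwright (2012) removed the bias by subtracting a quadratic term, at the price of convexity. S{\o}rensen, Frigessi and Thoresen (2015), henceforth SFT, studied covariate selection with and without this correction. Their main result, Theorem 2, says that an irrepresentable condition suffices for sign consistency of the corrected lasso. Their Theorem 1 gives the same conclusion for the naive lasso under a further restriction on the covariance matrices.

SFT prove the two theorems separately, from the Karush--Kuhn--Tucker (KKT) conditions and normal approximations. The closest later work is that of Loh and Wainwright (2017), who extend the primal--dual witness method to non-convex problems, including the corrected lasso. They solve a restricted program, show by nonsmooth analysis that its solution is a local minimum, and then confine all stationary points to the true support. Datta and Zou (2017) treat a convexified estimator by concentrating the surrogate moments and controlling the resulting perturbation of inverse matrices. These two papers allow the dimension to grow and cover more general errors, but their hypotheses differ from those of SFT.

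We show that two elementary observations are enough for the theorems of SFT. First, centered at the usual candidate solution, the objective is a quadratic form plus a nonnegative convex function. A small step from a local optimum towards the candidate then gives an inequality which identifies the two. Second, the loss is a quadratic polynomial, so finitely many of its values determine it, and each value is a shifted and scaled noncentral chi-square variable. One scalar tail bound therefore controls every random term. The two estimators differ only in the vector at which the loss is expanded.

The ingredients are known. The candidate is that of Fuchs (2005), Zhao and Yu (2006) and Wainwright (2009). The convex function is a Bregman distance of the $\ell_1$-norm, as used for convex problems by Burger and Osher (2004), Grasmair, Haltmeier and Scherzer (2011) and Zhang and Zhang (2012). The chi-square bound is standard (e.g., Birg\'e (2001)), as is polarization. Our contribution is the shorter route that they provide together.

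One clause of SFT cannot be proved as worded. Their finite sample bound is stated for an arbitrary interior local optimum of the corrected lasso, whereas their argument constructs one critical point. Proposition 1 shows that the literal statement is false. We prove the bound for that critical point and give conditions under which it extends to all interior local optima. The large sample statement for the corrected lasso needs no such qualification.

Section 2 fixes the notation, and Sections 3 and 4 state the results, with the theorems numbered as in SFT. Complete proofs are in the Supplementary Material below, where Sections S2 and S3 contain the whole argument for both theorems.

\section{Model Setup}

We observe
\[
\m y=\m X\be^0+\ep\qquad\text{and}\qquad \m W=\m X+\m U,
\]
where $\m X\in\mathbb R^{n\times p}$ is fixed, the rows of $\m U$ are independent $\mathcal N(\m 0,\Si_{uu})$ vectors, and $\ep\sim\mathcal N(\m 0,\sigma^2\m I_n)$ is independent of $\m U$. Let $S$ be the support of $\be^0$, let $s_0$ be its size and $T$ its complement, and put $\m s=\sign(\be^0_S)$. We write $\m C_{wu}=\m W'\m U/n$, and similarly $\m C_{ww}$ and $\m C_{xx}$. Absolute values and inequalities of vectors are componentwise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

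Both estimators minimize $F(\be)=L(\be)+\lambda\|\be\|_1$ over $\|\be\|_1\le R$, where $\lambda>0$ and
\begin{equation}\label{eq:loss}
L(\be)=\frac1n\|\m y-\m W\be\|_2^2-\be'\m M\be=\be'\m G\be-2\m g'\be+L(\m 0),
\end{equation}
with $\m G=\m C_{ww}-\m M$ and $\m g=\m W'\m y/n$. The \emph{naive lasso} has $\m M=\m 0$ and $R=\infty$. The \emph{corrected lasso} has $\m M=\Si_{uu}$ and $R<\infty$. A \emph{local optimum} is a local minimizer of $F$ on the feasible set, and it is \emph{interior} if its $\ell_1$-norm is less than $R$.

When $\m G_{SS}$ is invertible, put $\m H=\m G_{TS}\m G_{SS}^{-1}$ and define the candidate $\be^*$ by
\begin{equation}\label{eq:cand}
\be^*_S=\m G_{SS}^{-1}\Big(\m g_S-\frac\lambda2\m s\Big),\qquad \be^*_T=\m 0 .
\end{equation}

\noindent{\bf Definition 1.} \textit{For a fixed $\theta\in[0,1)$, the irrepresentable condition is the event}
\[
I=\{\m G_{SS}\text{ is invertible and }\|\m H\m s\|_\infty\le\theta\}.
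\]

This is the IC-ME of SFT when $\m M=\m 0$, and their IC-CL when $\m M=\Si_{uu}$. Since it concerns a random matrix, we keep it inside the probabilities. With $\bxi^0=\m g-\m G\be^0=\m W'\ep/n-(\m C_{wu}-\m M)\be^0$, let
\begin{align*}
A&=\Big\{|\m G_{SS}^{-1}\bxi^0_S|<|\be^0_S|-\frac\lambda2|\m G_{SS}^{-1}\m s|\Big\},\\
B&=\Big\{|\m H\bxi^0_S-\bxi^0_T|<\frac\lambda2(1-\theta)\m 1\Big\}.
\end{align*}
These are the events of SFT's Theorems 1 and 2, with each inequality divided by $\sqrt n$. (In the arXiv version, the second $\m Z_8$ should be labelled $\m Z_9$, and the first factor of $\m Z_8$ should contain the $(T,S)$ block of $\Si_{uu}$.)

In large sample statements, $p$, $\be^0$, $\sigma$ and $\Si_{uu}$ are fixed, and the regularity conditions of Section S1 hold. In particular, $\m C_{xx}\to\Si_{xx}$, and we write $\Si_{ww}=\Si_{xx}+\Si_{uu}$. As in SFT, the sequence $\lambda=\lambda_n$ satisfies
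\begin{equation}\label{eq:rate}
\lambda\to0\quad\text{and}\quad\lambda n^{(1-c)/2}\to\infty\quad\text{for some }c\in[0,1).
\end{equation}
The letters $C$ and $k$ denote positive constants that do not depend on $n$.

\section{Selection with the Naive Lasso}

The naive loss is biased, and the following condition of SFT keeps the bias away from the irrelevant covariates.

\medskip
\noindent{\bf Definition 2.} \textit{The measurement error condition (MEC) is}
\[
(\Si_{ww})_{TS}(\Si_{ww})_{SS}^{-1}(\Si_{uu})_{SS}=(\Si_{uu})_{TS}.
\]

We use the shorthand $\m d=(\Si_{ww})_{SS}^{-1}(\Si_{uu})_{SS}\be^0_S$.

\medskip
\noindent{\bf Theorem 1.} \textit{Consider the naive lasso.}

\textit{(a) On $I\cap A\cap B$, its unique solution is $\be^*$, and $\sign(\be^*)=\sign(\be^0)$. The signs are thus recovered with probability at least $P(I\cap A\cap B)$.}

\textit{(b) If the MEC and (\ref{eq:rate}) hold and $|\m d|<|\be^0_S|$, then for large $n$,}
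\[
P\big(I\cap\{\sign(\hat\be)\ne\sign(\be^0)\text{ for some solution }\hat\be\}\big)\le Ce^{-kn\lambda^2}=o(e^{-n^c}).
\]

The two extra hypotheses in (b) are used only to show that the minimizer $\Si_{ww}^{-1}\Si_{xx}\be^0$ of the limiting loss (cf.\ SFT, Proposition 2) has the same signs as $\be^0$.

\section{Selection with the Corrected Lasso}

After correction the limiting loss is minimized by $\be^0$ itself, so neither of these hypotheses is needed.

\medskip
\noindent{\bf Theorem 2.} \textit{Consider the corrected lasso.}

\textit{(a) On $I\cap A\cap B$, the vector $\be^*$ is a critical point of $F$ with $\sign(\be^*)=\sign(\be^0)$ and $\|\be^*\|_1\le2\|\be^0\|_1$. If, moreover, $\m G$ is positive semidefinite, then every interior local optimum equals $\be^*$.}

\textit{(b) Under (\ref{eq:rate}), for any radii $R=R_n$ and large $n$,}
\begin{multline*}
P\big(I\cap\{\sign(\hat\be)\ne\sign(\be^0)\text{ for some interior local optimum }\hat\be\}\big)\\
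\le Ce^{-kn\lambda^2}=o(e^{-n^c}).
\end{multline*}
\textit{If $\liminf R_n>\|\be^0\|_1$, then on $I$, outside an event obeying the same bound, there is exactly one local optimum, and it is interior.}

\medskip
Part (b) makes no convexity assumption. It gives $P(\sign(\hat\be)=\sign(\be^0))=1-o(e^{-n^c})$ when the hypotheses of SFT, namely $I$ and $\|\hat\be\|_1<R$, hold almost surely. The same is true conditionally on these hypotheses whenever their probability stays away from zero. In both theorems, $I$ can be deleted from part (b) if $\Ga=\Si_{ww}-\m M$ satisfies $\|\Ga_{TS}\Ga_{SS}^{-1}\m s\|_\infty<\theta$. For the corrected lasso, this is the ordinary irrepresentable condition on $\Si_{xx}$.

The curvature hypothesis in the last sentence of (a) cannot simply be omitted.

\medskip
\noindent{\bf Proposition 1.} \textit{Let $n=1$, $p=2$, $\m X=(1,1/2)$, $\be^0=(1,0)'$, $\sigma^2=\lambda$, $\Si_{uu}=\mathrm{diag}(0,\lambda/3)$, $\theta=3/4$ and $R=5/2$. With probability tending to one as $\lambda\to0$, the event $I\cap A\cap B$ occurs, yet every global optimum of the corrected lasso is interior and selects the irrelevant covariate.}

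\medskip
For small $\lambda$, this contradicts the inequality $P(\sign(\hat\be)=\sign(\be^0))\ge P(A\cap B)$, whether or not one conditions on its hypotheses. The next result describes what remains true for indefinite $\m G$. It is not needed for the theorems. Let
\begin{equation}\label{eq:z}
\m z=\frac2\lambda(\m g-\m G\be^*),\qquad\rho=1-\|\m z_T\|_\infty .
\end{equation}

\noindent{\bf Proposition 2.} \textit{On $I\cap A\cap B$, we have $\rho>0$ and the following hold for the corrected lasso.}

\textit{(a) If $\m G_{SS}$ is positive definite, then $\be^*$ is a strict local minimizer of $F$. Otherwise no interior local optimum has the correct signs.}

\textit{(b) Suppose that $\m v'\m G\m v\ge\alpha\|\m v\|_2^2-\tau\|\m v\|_1^2$ for all $\m v$, where $\tau\ge0$, $\alpha>2\tau s_0$ and $4\tau R\le\lambda\rho$. Then every interior local optimum equals $\be^*$.}

\medskip
The first hypothesis in (b) is the lower restricted eigenvalue condition of Loh and Wainwright (2012). The conclusion is a version, for quadratic loss and the $\ell_1$-penalty, of the uniqueness theorem of Loh and Wainwright (2017, Th.\ 1).

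\section{Discussion}

We have derived sign consistency of the naive and the corrected lasso from the same two lemmas. Bounding the loss directly also closes a gap in the original argument, which infers an exponential tail bound from convergence in distribution. For fixed $p$, non-convexity is harmless, because $\m G$ is positive definite outside the exceptional event that has to be discarded anyway. In finite samples it can produce an interior global optimum with the wrong support. Our deterministic statements hold for all $n$ and $p$, but we have not tracked how $C$ and $k$ depend on the dimension.

\section*{References}
\begin{description}
\item Birg\'e, L. (2001). An alternative point of view on Lepski's method. {\it IMS Lecture Notes Monogr. Ser.} {\bf 36}, 113-133.
\item Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. {\it Inverse Problems} {\bf 20}, 1411-1421.
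\item Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. {\it Ann. Statist.} {\bf 45}, 2400-2426.
\item Fuchs, J.-J. (2005). Recovery of exact sparse representations in the presence of bounded noise. {\it IEEE Trans. Inform. Theory} {\bf 51}, 3601-3608.
\item Grasmair, M., Haltmeier, M. and Scherzer, O. (2011). Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. {\it Comm. Pure Appl. Math.} {\bf 64}, 161-182.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40}, 1637-1664.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. {\it Ann. Statist.} {\bf 45}, 2455-2482. Numbering as in arXiv:1412.5632.
\item S{\o}rensen, {\O}., Frigessi, A. and Thoresen, M. (2015). Measurement error in lasso: Impact and likelihood bias correction. {\it Statist. Sinica} {\bf 25}, 809-829. Statements and numbering as in arXiv:1210.5378.
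\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. Roy. Statist. Soc. Ser. B} {\bf 58}, 267-288.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} {\bf 55}, 2183-2202.
\item Zhang, C.-H. and Zhang, T. (2012). A general framework of dual certificate analysis for structured sparse recovery problems. arXiv:1201.3302.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\it J. Mach. Learn. Res.} {\bf 7}, 2541-2563.
\end{description}

\bigskip
\centerline{\large\bf SUPPLEMENTARY MATERIAL}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Regularity Conditions}

For Theorem 2(b), the only assumption on the design is
\begin{equation}\label{eq:reg1}
\m C_{xx}\to\Si_{xx},\qquad\Si_{xx}\text{ positive definite}.
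\end{equation}
For Theorem 1(b) we also use
\begin{equation}\label{eq:reg2}
\m C_{xx}-\Si_{xx}=o(\lambda).
\end{equation}
SFT assume (\ref{eq:reg1}), and state among their regularity conditions that $\sqrt n(\m C_{ww}-\Si_{ww})$ has a limiting distribution. That statement does not follow from (\ref{eq:reg1}), so we count it as an assumption. It implies (\ref{eq:reg2}): the sequence $\sqrt n(\m C_{ww}-E\m C_{ww})$ is tight by Lemma 2 below, so the nonrandom difference $\sqrt n(\m C_{xx}-\Si_{xx})$ is bounded, while $\lambda\sqrt n\to\infty$.

\section{Two Lemmas}

Throughout, $\m M$ is either $\m 0$ or $\Si_{uu}$. The vector $\m z$ and the number $\rho$ are given by (\ref{eq:z}), and (\ref{eq:cand}) shows that $\m z_S=\m s$.

\medskip
\noindent{\bf Lemma 1.} \textit{Suppose that}
\begin{equation}\label{eq:good}
\m G_{SS}\text{ is invertible},\qquad\sign(\be^*_S)=\m s,\qquad\rho>0.
\end{equation}
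\textit{Let $\hat\be$ be a local optimum, and assume that $\hat\be$ is interior or that $\be^*$ is feasible. Then $\De=\hat\be-\be^*$ satisfies}
\begin{equation}\label{eq:key}
2\De'\m G\De+\lambda\rho\|\De_T\|_1\le0 .
\end{equation}
\textit{In particular, $\hat\be=\be^*$ if $\m G$ is positive semidefinite.}

\begin{proof}
The function $D(\be)=\|\be\|_1-\m z'\be$ is convex, vanishes at $\be^*$, and is at least $\rho\|\be_T\|_1$. Expanding (\ref{eq:loss}) about $\be^*$ gives, for every $\m v$,
\begin{equation}\label{eq:id}
F(\be^*+\m v)=F(\be^*)+\m v'\m G\m v+\lambda D(\be^*+\m v).
\end{equation}
For small $t>0$, the point $\hat\be-t\De$ is feasible, and convexity gives $D(\hat\be-t\De)\le(1-t)D(\hat\be)$. Hence
\[
0\le F(\hat\be-t\De)-F(\hat\be)\le-t\big\{(2-t)\De'\m G\De+\lambda D(\hat\be)\big\}.
\]
Dividing by $t$ and letting $t\downarrow0$ proves (\ref{eq:key}), as $\hat\be_T=\De_T$. If $\m G$ is positive semidefinite, then (\ref{eq:key}) forces $\De_T=\m 0$ and $\De_S'\m G_{SS}\De_S=0$. The invertible matrix $\m G_{SS}$ is then positive definite, so $\De=\m 0$.
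\end{proof}

\noindent{\bf Lemma 2.} \textit{Assume (\ref{eq:reg1}), fix $\m b\in\mathbb R^p$, and let $\bxi=\m g-\m G\m b$. There are $C,k>0$ such that, for all $n$ and $0<t\le1$,}
\[
P\big(\|\m G-E\m G\|_\infty+\|\bxi-E\bxi\|_\infty>t\big)\le Ce^{-knt^2}.
\]

\begin{proof}
Fix $\be$. Then $\m y-\m W\be\sim\mathcal N(\bm\mu,\nu\m I_n)$, where $\nu=\sigma^2+\be'\Si_{uu}\be$, $\bm\mu=\m X(\be^0-\be)$ and $\|\bm\mu\|_2^2=O(n)$. For $|u|\nu\le1/4$, a Gaussian integral gives
\begin{align*}
\log Ee^{un\{L(\be)-EL(\be)\}}
&=-\frac n2\{\log(1-2u\nu)+2u\nu\}+\frac{2u^2\nu\|\bm\mu\|_2^2}{1-2u\nu}\\
&\le u^2\big(2n\nu^2+4\nu\|\bm\mu\|_2^2\big)\le\kappa nu^2
\end{align*}
for a constant $\kappa>2\nu$. Here we used $-\log(1-x)-x\le x^2$ for $|x|\le1/2$. Markov's inequality with $u=\pm t/(2\kappa)$ yields
\[
P(|L(\be)-EL(\be)|>t)\le2e^{-nt^2/(4\kappa)}.
\]
With $\m e_j$ denoting the coordinate vectors, (\ref{eq:loss}) shows that
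\[
2G_{ij}=L(\m e_i+\m e_j)-L(\m e_i)-L(\m e_j)+L(\m 0),\qquad
4\xi_j=L(\m b-\m e_j)-L(\m b+\m e_j).
\]
A union bound over these finitely many values of $L$ completes the proof.
\end{proof}

\section{Proof of Theorems 1 and 2}

We verify (\ref{eq:good}) and apply Lemma 1. Let $\m b$ be any vector with $\m b_T=\m 0$, and put $\bxi=\m g-\m G\m b$. On $I$, substituting $\m g=\m G\m b+\bxi$ in (\ref{eq:cand}) and (\ref{eq:z}) gives
\begin{equation}\label{eq:two}
\be^*_S-\m b_S=\m G_{SS}^{-1}\Big(\bxi_S-\frac\lambda2\m s\Big),\qquad
\m z_T=\m H\m s+\frac2\lambda(\bxi_T-\m H\bxi_S).
\end{equation}

\subsubsection*{Part (a)}

Take $\m b=\be^0$. By (\ref{eq:two}), on $I\cap A\cap B$ we have $|\be^*_S-\be^0_S|<|\be^0_S|$ and $\|\m z_T\|_\infty<1$. Thus (\ref{eq:good}) holds and $\|\be^*\|_1\le2\|\be^0\|_1$. Also, $-\nabla L(\be^*)/\lambda=\m z$ is a subgradient of the $\ell_1$-norm at $\be^*$, which is what it means for $\be^*$ to be critical. Lemma 1 gives the rest of Theorem 2(a). It also gives Theorem 1(a), since for the naive lasso $\m G=\m C_{ww}$ is positive semidefinite and the coercive function $F$ has a minimizer.

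\subsubsection*{Part (b)}

The matrix $\Ga=\Si_{ww}-\m M$ is positive definite. Take $\m b=\Ga^{-1}\Si_{xx}\be^0$. Since $E\m G=\Ga+\m C_{xx}-\Si_{xx}$ and $E\m g=\m C_{xx}\be^0$, we have
\[
E\m G\to\Ga,\qquad E\bxi=(\m C_{xx}-\Si_{xx})(\be^0-\m b).
\]
For the corrected lasso, $\m b=\be^0$ and $E\bxi=\m 0$. For the naive lasso, extend $\m d$ by zeros on $T$. The definition of $\m d$ and the MEC give, respectively, the $S$ rows and the $T$ rows of $\Si_{ww}\m d=\Si_{uu}\be^0$. Hence $\m b=\be^0-\m d$, and $E\bxi=o(\lambda)$ by (\ref{eq:reg2}). In both cases, then, $\sign(\m b)=\sign(\be^0)$ and $E\bxi=o(\lambda)$.

By continuity, there are a neighborhood $\mathcal V$ of $\Ga$ among symmetric matrices and a constant $K$ such that, whenever $\m G\in\mathcal V$, the matrix $\m G$ is positive definite, $\|\m G_{SS}^{-1}\|_\infty\le K$ and $\|\m H\|_\infty\le K$. Put $\eta=(1-\theta)/(4K+4)$. Lemma 2 with $t=\eta\lambda/2$ shows that, for large $n$, the event
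\[
\Omega=\{\m G\in\mathcal V,\ \|\bxi\|_\infty\le\eta\lambda\}
\]
satisfies $P(\Omega^c)\le Ce^{-kn\lambda^2}$, with a new $k$. This bound is $o(e^{-n^c})$, because $n\lambda^2/n^c\to\infty$. On $I\cap\Omega$, (\ref{eq:two}) gives
\[
\|\be^*_S-\m b_S\|_\infty\le K\lambda,\qquad
\|\m z_T\|_\infty\le\theta+2(K+1)\eta=\frac{1+\theta}2<1.
\]
As soon as $K\lambda<\min_{j\in S}|b_j|$, condition (\ref{eq:good}) therefore holds on $I\cap\Omega$. By Lemma 1, every interior local optimum then equals $\be^*$ and has the correct signs. This proves both probability bounds.

For the corrected lasso, suppose that $\liminf R_n>\|\be^0\|_1$. Then, for large $n$, we have $\|\be^*\|_1\le\|\be^0\|_1+s_0K\lambda<R$ on $I\cap\Omega$. An optimum exists by compactness, and Lemma 1 identifies every local optimum with $\be^*$.

Finally, if $\|\Ga_{TS}\Ga_{SS}^{-1}\m s\|_\infty<\theta$, we can choose $\mathcal V$ so small that $\Omega\subseteq I$. This justifies the remark after Theorem 2. \qed

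\section{Proof of Proposition 1}

Write $y=1+\epsilon$ and $\m W=(1,w)$, where $\epsilon=\sqrt\lambda\,N_1$, $w=1/2+\sqrt{\lambda/3}\,N_2$, and $N_1,N_2$ are independent standard normal variables. By dominated convergence, it suffices to prove the assertions for fixed $N_1,N_2$ and all sufficiently small $\lambda$.

Here $\m G_{SS}=1$, $\m H=w$ and $\bxi^0=(\epsilon,w\epsilon)'$. Thus $I=\{|w|\le3/4\}$, $A=\{|\epsilon|<1-\lambda/2\}$, and $B$ always occurs. All three hold for small $\lambda$.

The objective is
\[
F(\be)=(y-\beta_1-w\beta_2)^2+\lambda h(\be),\qquad h(\be)=\|\be\|_1-\beta_2^2/3.
\]
The point $(0,y/w)$ is feasible for small $\lambda$, so every global optimum satisfies
\[
\lambda^{-1}(y-\hat\beta_1-w\hat\beta_2)^2+h(\hat\be)\le h(0,y/w)\to2/3.
\]
The function $h$ is bounded on the compact feasible set. Hence every limit point of global optima, as $\lambda\to0$, lies on the line $\beta_1+\beta_2/2=1$ and has $h\le2/3$.

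The feasible part of this line is $\{(1-t/2,t):-1\le t\le7/3\}$. At $t=-1,\,0,\,2,\,7/3$, the values of $h$ are $13/6,\,1,\,2/3,\,37/54$, and $h$ is concave between consecutive points of this list. The only possible limit point is therefore $(0,2)$. For small $\lambda$, every global optimum thus has $\|\hat\be\|_1<5/2$ and $\hat\beta_2>0$. \qed

\section{Proof of Proposition 2}

Section S3 shows that (\ref{eq:good}) holds on $I\cap A\cap B$.

For (a), let $a=\max_{i,j}|G_{ij}|$. By (\ref{eq:id}),
\[
F(\be^*+\m v)-F(\be^*)\ge\m v_S'\m G_{SS}\m v_S+(\lambda\rho-2a\|\m v\|_1)\|\m v_T\|_1.
\]
If $\m G_{SS}$ is positive definite, this is positive for all small $\m v\ne\m 0$. Conversely, near an interior local optimum with the correct signs, the restriction of $F$ to vectors supported on $S$ is a quadratic with Hessian $2\m G_{SS}$. This matrix must be positive semidefinite and, being invertible, positive definite.

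For (b), let $\hat\be$ be an interior local optimum and put $\De=\hat\be-\be^*$. Since $\|\De_T\|_1=\|\hat\be_T\|_1\le R$, we have $\|\De\|_1^2\le2s_0\|\De\|_2^2+2R\|\De_T\|_1$. Now (\ref{eq:key}) gives
\[
0\ge2(\alpha-2\tau s_0)\|\De\|_2^2+(\lambda\rho-4\tau R)\|\De_T\|_1,
\]
so $\De=\m 0$. \qed

\end{document}
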